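# How Short Can a Mixed-Frequency Panel Be? Statistical and Computational Limits of Clustering by MIDAS Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the subjects of a panel can be clustered by their mixed data sampling (MIDAS) weights from a fixed number $T$ of periods. The weight functions are nonparametric with smoothness $s$, and the number of groups is unknown and may grow polynomially. With $n$ subjects, groups of size at least $N$, separation $\Delta$, frequency ratio $m$ and noise level $\sigma$, the minimax fraction of misclassified subjects is, up to constants,
$$\min\Big\{1,\ \frac nN\Big(\frac{\sigma m^{-1/2}+N^{-s}}{\Delta}\Big)^{T}\Big\}.$$
Exact recovery is possible if and only if this quantity is $o(1/n)$. Faster sampling can therefore replace a long time span, but only up to a limit set by smoothness, which persists without noise. Computation has a separate threshold at $N=\sqrt n$. For $\Delta$ of order $(\log n)^{-s}$, a polynomial-time algorithm attains the minimax rate when $N\ge n^{1/2+\epsilon}$. When $N\le n^{1/2-\epsilon}$, statistical query algorithms need $\exp(n^{\Omega(1)})$ queries to classify any fixed fraction of subjects correctly.

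*Key words*: Clustering; Fourier flexible form; minimax rate; mixed data sampling regression model; short panel; statistical queries.

## 1 Introduction

Mixed-frequency panels often contain many subjects and many high-frequency observations, but few low-frequency periods. MIDAS regressions (Ghysels, Sinko and Valkanov, 2007) summarize the effect of the high-frequency variable by a weight function. Rho, Liu and Ahn (2020) proposed grouping the subjects of a panel by this function. They expand the weights in the Fourier flexible form of Gallant (1981) and fuse the coefficients with the penalty of Ma and Huang (2017). Their aim is a fast procedure that finds the true groups without knowing how many there are or what shape the weights have.

Whether this aim can be met in a short panel has remained unclear. Their theory fixes the number of Fourier terms and shows that the oracle estimator is a local minimizer of the penalized criterion. It does not say how that minimizer can be recognized. Standard results on classification in latent group panels let $T\to\infty$, so that each subject's own history identifies its group. When $T$ is fixed and the weights are nonparametric, a subject's own data cannot even produce a preliminary estimate.

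This paper answers the question for Gaussian panels with any fixed $T$, including $T=1$. There are three results.

First, we find the minimax misclassification rate and the threshold for exact recovery, with no logarithmic gap (Theorem 1). The rate has a simple reading. A group of $N$ subjects reveals its weight function only to precision $N^{-s}$, even without noise. A subject's residual under its own group is therefore of size $\rho=\sigma m^{-1/2}+N^{-s}$. Under a wrong group, the residual is spread over a $T$-dimensional ball of radius $\Delta$, so it is equally small with probability about $(\rho/\Delta)^T$. There can be $n/N$ wrong groups.

Second, we give a polynomial-time algorithm that attains this rate when groups are polynomially larger than $\sqrt n$ (Theorem 2). It uses the Fourier flexible form with a number of terms that grows as the estimates improve. It needs neither the number of groups nor the serial correlation of the regressors.

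Third, the exponent $1/2$ cannot be lowered in the statistical query model (Theorem 3). Smaller groups can often be recovered exactly by exhaustive search, yet every efficient query algorithm misclassifies almost all subjects.

Section 2 sets out the model. Section 3 reviews related work and states the results, and Section 4 concludes. Algorithms and proofs are collected in Sections A and B.

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm, according to context. For a measure $P$, we write $P\psi=\int\psi\,dP$. Inequalities between symmetric matrices refer to the positive semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the quantities held fixed in the statement concerned. We write $\lambda=\log n$ and $\delta_n=n^{-sT-2}$.

## 2 Panel MIDAS with Nonparametric Weights

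Subjects $i=1,\dots,n$ are divided into unknown groups $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_G\}$, and $g(i)$ is the group of subject $i$. The model is
$$y_{i,t}=\sum_{j=0}^{m-1}\beta_{g(i)}(j/m)\,x_{i,t,j}+\varepsilon_{i,t},\qquad t=1,\dots,T.$$
Put $b_g=m^{-1/2}(\beta_g(j/m))_{j=0}^{m-1}$, so that $\|b_g\|$ is the root mean square of $\beta_g$ on the grid. Dividing by $\sqrt m$ and stacking the periods gives
$$Y_i=X_ib_{g(i)}+e_i,\tag{1}$$
where $X_i$ is $T\times m$ and $e_i=\varepsilon_i/\sqrt m$.

Let $\phi_1,\dots,\phi_m$ be the real orthonormal Fourier basis of $\mathbb R^m$, ordered by frequency. Fix an integer $L\ge 0$. Let $V_d$ be the span of $\phi_1,\dots,\phi_{\min(d,m)}$ and the sampled polynomials of degree at most $L$. This is the Fourier flexible form with about $d/2$ frequencies. Let $\Pi_d$ be the orthogonal projection on $V_d$. For $s\ge1/2$, define
$$\mathcal B=\{b\in\mathbb R^m:\ \|b\|\le1,\ \ \|b-\Pi_db\|\le d^{-s}\text{ for all }d\ge1\}.$$

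The radius one is a normalization. The class contains the Sobolev ellipsoid
$$\Big\{\sum_k\theta_k\phi_k:\ \sum_kk^{2s}\theta_k^2\le1\Big\}.\tag{2}$$
For an integer $s\le L$, it also contains a fixed multiple of any sampled function with $s$ bounded derivatives. To see this, subtract a polynomial that makes the function periodic and apply Jackson's theorem.

## 3 Short Panels and Clustering

### 3.1 Literature review on clustering in regression models

Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016) classify subjects consistently as $T\to\infty$, and Vogt and Linton (2020) do so for nonparametric curves. Nonparametric MIDAS weights for a single series are studied by Breitung and Roling (2015) and, as $m\to\infty$, by Babii (2022).

Model (1) is also a mixture of linear regressions observed in batches of size $T$. Kong et al. (2020) learn such mixtures using some batches whose size grows with $G$. For $T=1$, Chen, Li and Song (2020) give a subexponential algorithm. Cao, Qi and Wang (2027) learn the joint law, and the slopes when there is no noise, with a large polynomial number of samples and operations. They assume a standard Gaussian design but need no smoothness or separation. These results do not determine the misclassification rate or the group size that efficient clustering requires.

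On the computational side, Diakonikolas et al. (2025) prove a statistical query bound of order $1/\alpha^2$ for a single regression with a fraction $\alpha$ of clean observations and a specially chosen contamination. In our problem there is no contamination, and each group must be hidden by other groups of the same kind. Even, Giraud and Verzelen (2025) prove low-degree lower bounds for Gaussian location mixtures, where $\sqrt n$ groups also marks a change of regime.

Several ingredients below come from elsewhere. The precision $N^{-s}$ of noiseless Gaussian measurements of an ellipsoid is studied by Hinrichs et al. (2021). Small-ball probabilities govern geometric matching in a similar way (Kunisky and Niles-Weed, 2022). Algorithm 2 uses the consensus principle of Fischler and Bolles (1981). Suppressing distant components by an oscillating function of the residual is an idea of Chen, Li and Song (2020). The proof of Theorem 3 combines Hermite calculations in the style of Diakonikolas, Kane and Stewart (2017) with lazy updating (Hardt and Rothblum, 2010) and a description-length argument (Dwork et al., 2015).

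### 3.2 The minimax rate and exact recovery

**Assumption 1.** The $X_i$ and $\varepsilon_i$, $i=1,\dots,n$, are mutually independent, centered and Gaussian. The eigenvalues of $\mathrm{Var}(\mathrm{vec}\,X_i)$ lie in $[1/\Lambda,\Lambda]$, and $\mathrm{Var}(\varepsilon_i)\le\sigma^2I_T$.

**Assumption 2.** Each $b_g$ belongs to $\mathcal B$.

**Assumption 3.** Each group has at least $N$ members, and $\|b_g-b_{g'}\|\ge\Delta$ for $g\ne g'$, where $0<\Delta\le1$.

In Assumption 1 the covariance matrices are unknown and may differ across subjects. Serial correlation is allowed within and across periods, as in a stationary AR(1) regressor. We call the case $\mathrm{Var}(\mathrm{vec}\,X_i)=I$ and $\mathrm{Var}(\varepsilon_i)=\sigma^2I_T$ the *standard design*. Assumption 3 allows any $G$ from $1$ to $n/N$ and very unequal group sizes.

We hold $(T,s,L,\Lambda)$ fixed, while $m$, $\sigma$, $N$ and $\Delta$ may vary with $n$. Other normalizations of the weights can thus be absorbed into $\sigma$. Procedures may use these bounds, but not $G$. Define
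$$\nu=\frac{\sigma}{\sqrt m},\qquad \rho=\nu+N^{-s},\qquad R=\frac nN\Big(\frac\rho\Delta\Big)^T.$$
The loss $\ell$ of an estimated partition $\widehat{\mathcal G}$ is the smallest fraction of subjects whose deletion makes $\widehat{\mathcal G}$ and $\mathcal G$ agree. This is the usual misclassification rate under the best matching of labels.

**Theorem 1.** *There are constants $c_0,C_0>0$ such that the following holds for all large $n$ and all $N\ge C_0\log n$.*

1. *If Assumptions 1–3 hold and $R\le c_0$, then Algorithm 1, run with Algorithm 2, finds exactly $G$ weight vectors with probability at least $1-\delta_n$. Moreover,*
$$E\ell\le CG(\rho/\Delta)^T\le CR,\qquad P(\widehat{\mathcal G}\ne\mathcal G)\le CnR.$$
2. *Suppose that $n\ge4N$, $\Delta\le c_0\{\log(n/N)\}^{-s}$ and $m\ge C_0\log(n/N)$. Suppose also that $\sigma\ge1$ or $m\ge C_0N$. Then every procedure satisfies*
$$\sup E\ell\ge c\min(1,R),\qquad \inf P(\widehat{\mathcal G}=\mathcal G)\le e^{-cn\min(1,R)}+\delta_n.$$
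*The supremum and infimum are over panels with the standard design that satisfy Assumptions 2 and 3.*

Under the conditions of part 2, the minimax risk is therefore of order $\min(1,R)$, and exact recovery with probability tending to one is possible if and only if $nR\to0$. The bound on $\Delta$ is natural. By Lemma 1 below, $\mathcal B$ cannot hold $n/N$ separated vectors unless $\Delta\le C\{\log(n/N)\}^{-s}$.

As an example, suppose that $n/N$ and $\Delta$ are fixed and $\sigma=1$. Exact recovery is then possible if and only if
$$m/n^{2/T}\to\infty\qquad\text{and}\qquad sT>1.$$
The first condition is the rate at which sampling frequency substitutes for time. No frequency can compensate for a failure of the second.

**Remark 1.** Suppose that the model also contains $q<T$ nonrandom, linearly independent regressors with subject-specific coefficients, such as a fixed effect. Projecting them out preserves Assumption 1. The upper bounds in Theorems 1 and 2 then hold with $T-q$ in place of $T$.

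**Remark 2.** Theorem 2 of Rho, Liu and Ahn (2020) includes a case with $T$ fixed and $n\to\infty$. If $m$ and $\sigma>0$ are fixed as well, no procedure can locate the oracle solution with probability tending to one. Take the standard design, two fixed and known weight vectors, and labels chosen by coin tosses. The Bayes rule then errs independently on each subject with a fixed positive probability.

### 3.3 The computational threshold

Algorithm 2 searches a set whose size may be exponential in $N$. The next theorem removes this cost for large groups.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $c_1>0$. Let Assumptions 1–3 hold with*
$$N\ge n^{1/2+\epsilon},\qquad\Delta\ge c_1(\log n)^{-s},\qquad R\le(\log n)^{-T-2}.$$
*For all large $n$, Algorithm 1, run with Algorithm 3, satisfies the conclusions of part 1 of Theorem 1. It uses a number of arithmetic operations and elementary function evaluations that is polynomial in $n$ and $m$.*

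The condition on $R$ holds throughout the region of exact recovery, so nothing is lost there.

For the converse we use the statistical query model of Kearns (1998), in the VSTAT$(n)$ form of Feldman et al. (2017). It describes procedures that work with averages over subjects. Let $P_b$ be the law of $(X_i,Y_i)$ under the standard design with weights $b$. For $G=n/N$ groups of equal size, a randomly chosen subject has law $P=G^{-1}\sum_gP_{b_g}$.

A procedure adaptively submits functions $\psi(X,Y)$ with values in $[0,1]$. An answer is *admissible* if it differs from $P\psi$ by at most
$$\max\Big\{\frac1n,\ \sqrt{\frac{P\psi\,(1-P\psi)}n}\Big\},\tag{3}$$
which is the order of the sampling error from $n$ subjects. The procedure finally outputs a classification rule, that is, a partition of the sample space into cells $A_1,\dots,A_n$, some of which may be empty. Its *accuracy* is the maximum of $G^{-1}\sum_gP_{b_g}(A_{l(g)})$ over one-to-one maps $l$.

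**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and $\mu>0$. There are constants $\alpha,c_2>0$ with the following property. Let $n$ be large, $\sigma=1$, $m=\lceil n^\mu\rceil$ and $\Delta\le c_2(\log n)^{-s}$. Let $N\le n^{1/2-\epsilon}$ divide $n$. For every procedure, possibly randomized, that makes at most $\exp(n^\alpha)$ queries, there are weights satisfying Assumptions 2 and 3, and admissible answers, for which its expected accuracy is at most $n^{-\alpha}$.*

The obstacle is the number of queries. Admissible answers, multiplied by $n$, satisfy the inequalities (5) on which the analysis of Algorithm 2 rests. With $e^{O(N)}$ queries, accuracy $1-CR$ is therefore attainable under the conditions of part 1 of Theorem 1.

**Corollary 1.** *Let $\sigma=1$, $m=\lceil n^\mu\rceil$ and $N=n^{a+o(1)}$, where $\mu>0$, $0<a<1$ and $N$ divides $n$. Let $\Delta=c(\log n)^{-s}$ for a small constant $c$, and put*
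$$\kappa=T\min(\mu/2,\ as).$$

1. *If $\kappa<1-a$, the minimax misclassification rate is bounded away from zero.*
2. *If $1-a<\kappa<2-a$, it equals $n^{1-a-\kappa+o(1)}$, and the worst-case probability of exact recovery tends to zero for every procedure.*
3. *If $\kappa>2-a$, exact recovery is possible with probability tending to one.*

*In cases 2 and 3, the optimal rate is attained in polynomial time if $a>1/2$. If $a<1/2$, nonvanishing accuracy requires $\exp(n^{\Omega(1)})$ statistical queries.*

The corollary follows from Theorems 1–3, because $R=n^{1-a-\kappa+o(1)}$.

## 4 Conclusion

A short mixed-frequency panel can reveal its groups without a parametric weight function and without knowledge of their number. The index $R$ decides how accurately this can be done. The group size, relative to $\sqrt n$, decides whether it can be done quickly.

The results assume Gaussian, strictly exogenous regressors that are independent across subjects. The algorithms take bounds on smoothness, noise, separation and group size as inputs, and their constants have not been tuned for practice. Theorem 3 concerns statistical query algorithms and is not an unconditional bound on running time. Adaptation to the inputs and the boundary case $N=n^{1/2+o(1)}$ remain open.

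## A Algorithms

**Algorithm 1 (clustering).**

1. Split the subjects into two halves by independent coin tosses.
2. On each half, compute a list of weight vectors by Algorithm 2 or Algorithm 3.
3. Pair each vector in the first list with the nearest vector in the second. If this is not a bijection, or if an earlier step is undefined, return a single group.
4. Assign each subject to the vector $b$ from the *other* half that minimizes $\|Y_i-X_ib\|$. Each pair of vectors defines one group.

Both routines use the finite nets $\mathcal N(r)$ of Lemma 1. To *prune* a set of scored points, repeatedly select the remaining point with the highest score and delete all points within $\Delta/2$ of it. Below, $A_1$ and $A_2$ are large constants and $c_3\le1/5$ is a small constant. All three are fixed in the proofs.

**Algorithm 2 (exhaustive search).** Let $\tau=A_1\rho$. For each $b\in\mathcal N(\tau)$, compute
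$$F(b)=\#\{i:\ \|Y_i-X_ib\|^2\le8T\Lambda\tau^2\}.$$
Keep the points with $F(b)\ge N/6$, prune them, and return the selected points.

**Algorithm 3 (coarse search and refinement).** Let $\vartheta=1-1/(16\Lambda^2)$ and $h_k=c_3\Delta\vartheta^k$. Let $J$ be the first index with $h_J\le A_2\rho$.

1. Assign the subjects independently to folds $0,\dots,J$. Fold 0 has probability $p_0=1/2$. For $k\ge1$, the probability $p_k$ is proportional to $1/J+(h_J/h_k)^{1/s}$.
2. Put $r_0=\sqrt\epsilon\,h_0/(2\Lambda)$ and $\omega_0=\sqrt{2\Lambda\lambda}/h_0$. Give each $b\in\mathcal N(r_0)$ the score $\sum_{i\in\text{fold }0}\cos\{\omega_0(Y_i-X_ib)_1\}$. Keep the points with score at least $n^{1/2+\epsilon/4}$, and prune them.
3. For $k=1,\dots,J$, put $h=h_{k-1}$ and
$$\omega=\max\Big\{\frac{\sqrt{192\Lambda\lambda}}\Delta,\frac1h\Big\},\qquad H=\frac{5\sqrt\lambda}\omega,\qquad d=\Big\lceil\Big(\frac{32\Lambda^2}h\Big)^{1/s}\Big\rceil.$$
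Let $\psi(u)=\cos(\omega u_1)\exp\{-\|u\|^2/(2H^2)\}$. Replace each selected point $b$ by
$$b^+=\Pi_d\Big\{b-\frac1{2\Lambda\omega^2}\,\frac{\sum_iX_i'\nabla\psi(Y_i-X_ib)}{\sum_i\psi(Y_i-X_ib)}\Big\},\tag{4}$$
where the sums run over fold $k$.

## B Proofs

### B.1 Lemmas

We use five standard facts. For the first two, see Boucheron, Lugosi and Massart (2013, Chapter 2).

- **(F1)** If $F$ is a sum of independent $[0,1]$-valued variables, then $P(F\ge2EF+x)\le e^{-x}$ and $P(F\le\frac23EF)\le e^{-EF/18}$.
- **(F2)** If the $Z_i$ are independent and $\sum_iE|Z_i|^k\le QC^kk!$ for all $k\ge2$, then $|\sum_i(Z_i-EZ_i)|\le C'(\sqrt{Qt}+t)$ with probability at least $1-2e^{-t}$.
- **(F3)** For $k\le D$, the singular values of a $k\times D$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt D$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F4)** A given coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $x$ in absolute value with probability at most $2e^{-Dx^2/2}$.
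- **(F5)** If a function $\psi$ on a Gaussian space has Hermite components $\psi_j$ of degree $j$, then $\sum_j\eta^j\|\psi_j\|^2\le\|\psi\|_{L^{1+\eta}}^2$ for $0<\eta\le1$ (Nelson, 1973).

By Assumption 1, if $\|b-b_{g(i)}\|=r$, the residual $Y_i-X_ib$ is centered Gaussian with covariance between $\Lambda^{-1}r^2I_T$ and $(\Lambda r^2+\nu^2)I_T$. In particular, its density is at most $Cr^{-T}$.

**Lemma 1.** *For $0<r\le1$, there is a set $\mathcal N(r)$ of at most $\exp(Cr^{-1/s})$ points such that every $b\in\mathcal B$ is within $r$ of one of them. It can be listed in time $\mathrm{poly}(m)\exp(Cr^{-1/s})$.*

*Proof.* Let $d=\lceil(2/r)^{1/s}\rceil$ and $D=d+L+1$. Orthonormalize the polynomials followed by $\phi_1,\phi_2,\dots$ to obtain a basis of $V_d$. The coordinates $\theta_j$ of $\Pi_db$ satisfy $\sum_{j\ge k}\theta_j^2\le Ck^{-2s}$. Round each toward zero to a value $z_jr/(2\sqrt D)$ with $z_j\in\mathbb Z$. The resulting vector is within $r$ of $b$.

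On the block $2^l\le j<2^{l+1}$, we have $2^{-l}\sum_jz_j^2\le C(D/2^l)^{2s+1}$. Jensen's inequality gives
$$\sum_j\log(1+|z_j|)\le C\sum_{2^l\le D}2^l\{1+\log(D/2^l)\}\le C'D.$$
The number of integer vectors satisfying this bound is at most
$$e^{2C'D}\Big\{\sum_{z\in\mathbb Z}(1+|z|)^{-2}\Big\}^D\le(3e^{2C'})^D.$$
They can be listed by depth-first search. ∎

**Lemma 2.** *Fix $A\ge1$, and let $\rho/\Delta$ be sufficiently small in terms of $A$. Let $\hat b_1,\dots,\hat b_G$ be nonrandom, with $\|\hat b_g-b_g\|\le A\rho$. Then $g(i)$ is the unique minimizer of $\|Y_i-X_i\hat b_g\|$ with probability at least $1-CG(\rho/\Delta)^T$.*

*Proof.* Let $g=g(i)$ and $g'\ne g$. Put $u=Y_i-X_i\hat b_g$ and $v=X_i(\hat b_g-\hat b_{g'})$. If $g'$ fits at least as well as $g$, then $\|u+v\|\le\|u\|$, and hence $\|v\|\le2\|u\|$.

The pair $(u,v)$ is jointly Gaussian, with $\mathrm{Var}(u)\le2\Lambda A^2\rho^2I_T$ and $\mathrm{Var}(v)\ge\Delta^2I_T/(4\Lambda)$. Write $u=Bv+\tilde u$ with $\tilde u$ independent of $v$. Since $B\,\mathrm{Var}(v)B'\le\mathrm{Var}(u)$, we have $\|B\|\le1/4$. The event therefore implies $\|v\|\le4\|\tilde u\|$, which has probability at most $C\Delta^{-T}E\|\tilde u\|^T\le C(\rho/\Delta)^T$. Summing over $g'$ completes the proof. ∎

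### B.2 The upper bound in Theorem 1

By (F1), each half contains at least $N/3$ members of every group, except with probability $2ne^{-cN}$. Condition on such a split. Say that a routine *succeeds* if it returns $G$ vectors, one within $C\rho$ of each $b_g$.

Suppose that each half succeeds with probability at least $1-\delta_n/3$. When both succeed, step 3 of Algorithm 1 pairs the lists correctly, because $\rho/\Delta\le R^{1/T}$ is small. Each subject is independent of the list used to assign it. Lemma 2 therefore gives $E\ell\le CG(\rho/\Delta)^T+\delta_n$, and $\delta_n\le(\rho/\Delta)^T$. Since $n\ell$ is an integer, $P(\widehat{\mathcal G}\ne\mathcal G)\le nE\ell$. It remains to prove success.

Let $n_g\ge N/3$ be the group sizes in one half. If $\|b-b_g\|\le\tau$, Markov's inequality shows that each member of group $g$ is counted in $F(b)$ with probability at least $3/4$. Choose $A_1$ so large that
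$$\log|\mathcal N(\tau)|\le CA_1^{-1/s}N\le N/24.$$
Let $b_g^\circ$ be the net point nearest to $b_g$. By (F1), except with probability $Cne^{-cN}\le\delta_n/3$,
$$F(b_g^\circ)\ge n_g/2\ \text{ for all }g,\qquad F(b)\le2EF(b)+N/12\ \text{ for all }b\in\mathcal N(\tau).\tag{5}$$

Subjects whose weights are at least $\Delta/5$ from $b$ contribute at most $Cn(\tau/\Delta)^T=CA_1^TRN$ to $EF(b)$. This is at most $N/48$ when $c_0$ is small. By (5), every kept point thus lies within $\Delta/5$ of some $b_g$, and every $b_g^\circ$ is kept. Pruning selects exactly one point $\hat b_g$ near each $b_g$, and $F(\hat b_g)\ge n_g/2$. Applying (5) again,
$$\frac{n_g}2\le Cn_g\Big(\frac\tau{\|\hat b_g-b_g\|}\Big)^T+\frac N8.$$
Since $N/8\le3n_g/8$, it follows that $\|\hat b_g-b_g\|\le C\tau$. ∎

### B.3 The lower bound in Theorem 1

We put a prior on the panel and reveal enough information to leave independent binary tests.

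*The prior.* Let $G=\lfloor n/(2N)\rfloor\ge2$ and $d=\lceil C\log(n/N)\rceil$. By (F4), the span of $\phi_1,\dots,\phi_d$ contains vectors $\zeta_1,\dots,\zeta_G$ of norm $\Delta$ with $|\zeta_g'\zeta_{g'}|\le\Delta^2/10$ for $g\ne g'$.

If $m\ge C_0N$, put $D=400TN$ and $h=(2D)^{-s}/2$. For large $C_0$, we have $d\le D$ and $d+D\le m$. Draw $\xi_g$ independently from $N(0,h^2I/D)$ on the span of $\phi_{d+1},\dots,\phi_{d+D}$. If $m<C_0N$, put $h=0$ and $\xi_g=0$. In that case $\sigma\ge1$, so $\nu\ge cN^{-1/2}\ge cN^{-s}$. In both cases, $v^2=\nu^2+h^2/4$ satisfies $c\rho\le v\le\rho$.

Set $b_g=\zeta_g+\xi_g$. These vectors are $\Delta$-separated. For small $c_0$, they lie in the ellipsoid (2) unless some $\|\xi_g\|^2$ exceeds $2h^2$, which has probability at most $ne^{-cN}$.

Give each group $N$ *anchor* subjects with known labels. The remaining subjects, at least $n/2$ of them, are *free* and receive independent uniform labels.

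*Ambiguous subjects.* Let $\bar\rho=\min(\rho,\Delta)$. For a free subject $i$, join $g$ and $g'$ by an edge if $\|X_i(\zeta_g-\zeta_{g'})\|\le\bar\rho$. Choose a maximal matching of this graph by a fixed rule. Let $I_i$ be the matched pair containing $g(i)$ if there is one, and call $i$ *ambiguous* in that case. For all other subjects, including anchors, let $I_i=\{g(i)\}$.

For distinct $g,g',g''$, the Gram matrix of $\zeta_{g'}-\zeta_g$ and $\zeta_{g''}-\zeta_g$ is at least $\Delta^2I_2/2$. The degree $Z$ of a vertex therefore satisfies
$$EZ\ge cG(\bar\rho/\Delta)^T,\qquad EZ(Z-1)\le CG^2(\bar\rho/\Delta)^{2T}.$$
Hence $P(Z>0)\ge(EZ)^2/EZ^2\ge c\min(1,R)$.

Every unmatched vertex of positive degree has a matched neighbor. Unmatched vertices are pairwise nonadjacent, so a volume comparison in $\mathbb R^T$ shows that each matched vertex has at most $3^T$ unmatched neighbors. It follows that the free subjects are ambiguous independently, with a common probability $p\ge c\min(1,R)$.

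*Decoupling.* Let $\mathcal C_g=\{i:g\in I_i\}$. A free subject belongs to $\mathcal C_g$ with probability at most $2/G$. By (F1), all $|\mathcal C_g|\le20N$, except with probability $ne^{-cN}$.

If $h>0$, let $U_g$ be the $T|\mathcal C_g|\times D$ matrix that stacks the matrices $X_i(\phi_{d+1},\dots,\phi_{d+D})$ for $i\in\mathcal C_g$. The sets $I_i$ depend only on the labels and on the first $d$ Fourier coordinates of the regressors. Given these sets, $U_g$ is thus a standard Gaussian matrix. By (F3), the singular values of all the $U_g/\sqrt D$ lie in $[1/2,3/2]$, except with probability $2ne^{-cN}$.

Condition on a value of $(X,I)$ with these properties. The vector $(X_i\xi_g)_{i\in\mathcal C_g}$ has covariance between $h^2I/4$ and $9h^2I/4$. We may therefore represent it as $W_g+\tilde W_g$, where the two terms are independent centered Gaussian vectors with $\mathrm{Var}(W_g)\le2h^2I$ and $\mathrm{Var}(\tilde W_g)=h^2I/4$. These vectors are independent across $g$. They are also independent of the labels, which are independent and uniform on the sets $I_i$. If $h=0$, both terms are zero.

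Now reveal $W$. Given $(X,I,W)$, the pairs $(g(i),Y_i)$ are independent across $i$, and
$$Y_i\mid g(i)=g\ \sim\ N(X_i\zeta_g+W_{g,i},\ v^2I_T).$$

Suppose that $k\ge1$ subjects are ambiguous. By the chi-square tail bound for $W$, the squared distances between their two candidate means sum to at most $Ck\rho^2$ with probability at least $1-e^{-k}$. At least $k/2$ of the tests then have Bayes error at least $c$. Given $(X,I)$, any labeling rule thus makes at least $c'k$ errors in expectation. It makes no error with probability at most
$$e^{-k}+(1-e^{-k})(1-c)^{k/2}\le e^{-c'k}.$$
Averaging over the binomial variable $k$ gives the bounds $cnp$ and $e^{-cnp}$, up to the exceptional events.

*From partitions to labels.* Label each estimated block by the most frequent label among its anchors. Let $\mathcal D$ be a set of $n\ell$ subjects whose deletion makes the partitions agree. A block $B$ with $B\setminus\mathcal D=\mathcal G_g\setminus\mathcal D\ne\emptyset$ receives the label $g$ unless $|\mathcal D\cap B|+|\mathcal D\cap\mathcal G_g|\ge N$. There are at most $2|\mathcal D|/N$ such exceptions, and each involves at most $20N$ undeleted subjects. The number of label errors is thus at most $41n\ell$.

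The exceptional events, including the event that the prior violates Assumption 2, have total probability at most $Cne^{-cN}\le\delta_n/3$ for large $C_0$. Since $\delta_n\le n^{-2}\min(1,R)$, both claims follow. ∎

### B.4 Proof of Theorem 2

By the first two paragraphs of Section B.2, it suffices to show that Algorithm 3 succeeds with probability at least $1-\delta_n/3$. We have $\rho\le\Delta/\lambda$ and $1\le J\le C\lambda$. In round $k$, the radius $h$ lies in $[A_2\rho,\Delta]$, and
$$p_k\ge c\max\{1/\lambda,\ (A_2\rho/h)^{1/s}\},\tag{6}$$
where $c$ does not depend on $A_2$. By (F1), we may condition on every fold $k$ having at most $3p_kn$ subjects, with at least $p_kN/6$ from each group.

*Initialization.* A subject whose first residual has variance $S$ contributes $\exp(-\omega_0^2S/2)>0$ to the expected score. The expected score is thus at most 1 if $b$ is at least $h_0$ from every $b_g$. Since $\nu\le r_0$, it is at least $Nn^{-\epsilon/2}/12$ if $b$ is within $r_0$ of some $b_g$.

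The net has at most $n^C$ points by Lemma 1. By Hoeffding's inequality, all scores are within $n^{1/2+\epsilon/4}/2$ of their means, except with probability $2n^C\exp(-n^{\epsilon/2}/8)$. Pruning then selects $G$ points, one within $h_0$ of each $b_g$.

It remains to show that each round turns $\|b-b_g\|\le h$ into $\|b^+-b_g\|\le\vartheta h$. Condition on the earlier folds, so that $b$ is fixed.

*Expected sums.* Let $\Delta_i=b_{g(i)}-b$, $u_i=X_i\Delta_i+e_i$ and $S_i=\mathrm{Var}(u_i)$. Let $w$ be Gaussian in $\mathbb R^T$ with mean $(\omega,0,\dots,0)'$ and covariance $H^{-2}I_T$. Then $\psi(u)=E_w\cos(w'u)$. Gaussian integration by parts gives
$$E\psi(u_i)=E_we^{-w'S_iw/2},\qquad -E\,X_i'\nabla\psi(u_i)=E_w\big[e^{-w'S_iw/2}\,\Sigma_{i,w}\big]\Delta_i.\tag{7}$$
Here $\Sigma_{i,w}$ is the covariance of $X_i'w$ for fixed $w$. Its eigenvalues lie in $[\|w\|^2/\Lambda,\ \Lambda\|w\|^2]$.

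Consider first the $n'$ members of group $g$ in the fold. We have $h\omega\le\max(1,c_3\sqrt{192\Lambda\lambda})$. For small $c_3$ and large $n$, this gives
$$S_i\le2\Lambda h^2I_T\le H^2I_T,\qquad \theta:=\exp(-2\Lambda h^2\omega^2)\ge n^{-\epsilon/2}.$$
Since $E\|w\|^2\le2\omega^2$, Jensen's inequality shows that $Z:=\sum_{g(i)=g}E\psi(u_i)\ge\theta n'$.

Tilting the law of $w$ by $e^{-w'S_iw/2}$ yields a Gaussian law with mean $(H^2I_T+S_i)^{-1}H^2Ew$ and covariance at most $H^{-2}I_T$. Under this law, the mean of $\|w\|^2$ lies in $[\omega^2/4,2\omega^2]$. By (7),
$$-\sum_{g(i)=g}E\,X_i'\nabla\psi(u_i)=\omega^2ZB(b_g-b)\tag{8}$$
for a symmetric matrix $B$ with eigenvalues in $[1/(4\Lambda),2\Lambda]$.

For any other subject, $r=\|\Delta_i\|\ge\Delta/2$. Splitting according to whether $w_1\le\omega/2$,
$$E_we^{-\|w\|^2r^2/(4\Lambda)}\le e^{-\omega^2H^2/8}+e^{-\omega^2\Delta^2/(64\Lambda)}\le2n^{-3}.$$
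Together with (7) and $xe^{-x}\le1$, this gives
$$0\le E\psi(u_i)\le2n^{-3},\qquad\|E\,X_i'\nabla\psi(u_i)\|\le Cr^{-1}n^{-3}\le C\omega n^{-3}.\tag{9}$$

*Fluctuations.* Both $|\psi(u)|$ and $\|\nabla\psi(u)\|/(2\omega)$ are at most $\exp\{-\|u\|^2/(4H^2)\}$. Let $q_i$ be the mean of this bound at $u=u_i$. The density bound for residuals gives
$$Q:=\sum_iq_i\le n'+Cp_kn(H/\Delta)^T.$$
For a unit vector $z$, tilting the law of $(u_i,X_iz)$ by the same bound leaves it centered Gaussian and reduces its covariance. Hence
$$E|\omega^{-1}z'X_i'\nabla\psi(u_i)|^j\le q_iC^jj!\qquad(j\ge2).$$

Apply (F2) with $t=C(d+\lambda)$ over a $1/2$-net of the unit sphere of $V_d$, which can be taken to have at most $5^{d+L+1}$ points. Except with probability $\delta_n/n^2$,
$$\Big|\sum_i\{\psi(u_i)-E\psi(u_i)\}\Big|+\frac1\omega\Big\|\Pi_d\sum_i\{X_i'\nabla\psi(u_i)-EX_i'\nabla\psi(u_i)\}\Big\|\le C(\sqrt{Qt}+t).\tag{10}$$
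The right side is an arbitrarily small multiple of $Z$ provided that
$$\frac t{\theta^2p_kN}\qquad\text{and}\qquad\frac{tn(H/\Delta)^T}{\theta^2p_kN^2}\tag{11}$$
are small enough. There are two cases.

If $\omega>1/h$, then $t$, $1/p_k$ and $H/\Delta$ are bounded by powers of $\lambda$. Since $\theta^{-2}\le n^\epsilon$ and $N^2\ge n^{1+2\epsilon}$, both terms in (11) tend to zero.

If $\omega=1/h$, then $\theta=e^{-2\Lambda}$. By (6) and $\rho^{-1/s}\le N$, the first term is at most $CA_2^{-1/s}+o(1)$, which is small for large $A_2$. The second is at most
$$C\lambda^{1+T/2}\,\frac n{N^2}\,h^{-1/s}(h/\Delta)^T+o(1).$$
The leading term is monotone in $h$, so it suffices to check the endpoints of $[\rho,\Delta]$. At $h=\Delta$, it is at most a power of $\lambda$ times $n^{-2\epsilon}$. At $h=\rho$, it is at most $C\lambda^{1+T/2}R$. Both bounds tend to zero.

*Contraction.* Substitute (8)–(10) into (4), and use $1/\omega\le h$. This gives
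$$b_g-b^+=(I-\Pi_d)b_g+\Pi_d\Big(I-\frac B{2\Lambda}\Big)(b_g-b)+\tilde r,\qquad\|\tilde r\|\le\frac h{32\Lambda^2}.$$
The first term has norm at most $d^{-s}\le h/(32\Lambda^2)$. The second has norm at most $\{1-1/(8\Lambda^2)\}h$. Hence $\|b_g-b^+\|\le\vartheta h$.

A union bound over at most $nJ$ updates shows that all final errors are at most $h_J\le A_2\rho$. The net has polynomial size and $J\le C\log n$, so the running time is polynomial. ∎

### B.5 Proof of Theorem 3

We draw the weights at random and construct admissible answers that have a short description. Such answers cannot carry enough information to identify more than a few groups.

Let $\eta=\epsilon/10$. For a small constant $\alpha\le\eta/2$ and a large constant $C_1$, put
$$d=\lceil C_1\lambda\rceil,\qquad\gamma=d^{-s}/2,\qquad D=\lceil n^{4\alpha}\rceil,\qquad h=(2D)^{-s}/2.$$
Choose $\alpha$ so that $d+D\le m$ and $h^{-2T}\le n^{\eta/2}$ for large $n$.

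Let $\pi$ be the law of $b=\zeta+\xi$, where $\zeta$ and $\xi$ are independent. The vector $\zeta$ is uniform on the sphere of radius $\gamma$ in the span of $\phi_1,\dots,\phi_d$. The vector $\xi$ is uniform on the sphere of radius $h$ in the span of $\phi_{d+1},\dots,\phi_{d+D}$. Every such $b$ lies in (2). Draw $b_1,\dots,b_G$ independently from $\pi$. By (F4), they are $\gamma$-separated with probability at least $1-1/n$. Choose $c_2$ so that $\Delta\le\gamma$.

Put $v^2=h^2+\nu^2$ and $v_*^2=\gamma^2+v^2\le1$. Let $P_*$ be the law under which $X$ is standard Gaussian and $Y\sim N(0,v_*^2I_T)$ is independent of $X$. Inner products refer to $L^2(P_*)$ unless stated otherwise.

**Lemma 3.** *For large $n$, there are functions $f_b$ with $\|f_b\|^2\le n^\eta$ such that every $\psi$ with values in $[0,1]$ satisfies the following.*

1. $\pi\{b:|P_b\psi-\langle f_b,\psi\rangle|>n^{-2}\}\le e^{-\sqrt D/4}$.
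2. *If $p=P_*\psi\ge1/n$, then $\pi\{b:P_b\psi\ge n^{-\eta}p/4\}\ge n^{-5\eta}$.*

*Proof of part 1.* Fix $\zeta$. Let $Q_\zeta$ be the law under which $X$ is standard Gaussian and $u=Y-X\zeta\sim N(0,v^2I_T)$ is independent of $X$. Let $x_t'$ be the rows of $X$, and let $H_l$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$\mathcal L_\xi:=\frac{dP_b}{dQ_\zeta}=\prod_{t=1}^T\sum_{l\ge0}(h/v)^lH_l(u_t/v)H_l(x_t'\xi/h).$$
Let $\mathcal L_{\xi,l}$ be its component of degree $2l$, and put $a_l=\binom{l+T-1}l$. Then
$$Q_\zeta(\mathcal L_{\xi,l}\mathcal L_{\tilde\xi,l})=a_l(\xi'\tilde\xi/v^2)^l,\qquad\sum_la_lx^l=(1-x)^{-T}.\tag{12}$$

Fix an integer $k\ge5/\alpha$. Let $\mathcal L_\xi^-=\sum_{l\le k}\mathcal L_{\xi,l}$ and $\mathcal L_\xi^+=\mathcal L_\xi-\mathcal L_\xi^-$. Define $f_b=\mathcal L_\xi^-\,dQ_\zeta/dP_*$. Here
$$\frac{dQ_\zeta}{dP_*}=\Big(\frac{v_*}v\Big)^T\exp\Big\{-\frac{\|u\|^2}{2v^2}+\frac{\|u+X\zeta\|^2}{2v_*^2}\Big\}.$$
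Under $Q_\zeta$, the vector $X\zeta\sim N(0,\gamma^2I_T)$ is independent of $(u,X\xi)$. Integrating it out of this density ratio gives exactly $(v_*/v)^{2T}$. Hence
$$\|f_b\|^2=(v_*/v)^{2T}Q_\zeta\{(\mathcal L_\xi^-)^2\}\le Ch^{-2T}\le n^\eta.$$

Next, $P_b\psi-\langle f_b,\psi\rangle=Q_\zeta(\mathcal L_\xi^+\psi)$. By (12), $|Q_\zeta(\mathcal L_\xi^+\mathcal L_{\tilde\xi}^+)|$ is always at most $(v/\nu)^{2T}\le m^T$. It is at most $Cn^{-5}$ if $|\xi'\tilde\xi|\le h^2D^{-1/4}$.

Let $x$ be the probability of the set $\mathcal A=\{\xi:Q_\zeta(\mathcal L_\xi^+\psi)>n^{-2}\}$. The Cauchy–Schwarz inequality and (F4) give
$$x^2n^{-4}\le\big\|E_\xi[\mathbf 1_{\mathcal A}\mathcal L_\xi^+]\big\|_{L^2(Q_\zeta)}^2\le Cx^2n^{-5}+2xm^Te^{-\sqrt D/2}.$$
Thus $x\le4n^4m^Te^{-\sqrt D/2}$. The same bound holds for the opposite sign, and part 1 follows.

*Proof of part 2.* We bound the first two moments of $P_b\psi$ under $\pi$.

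Let $\eta_1=\eta/(10T)$. Let $X^{(1)}$ and $X^{(2)}$ contain the first $d$ and the next $D$ Fourier coordinates of $X$, and put $S=X^{(1)}X^{(1)\prime}/d$. For large $C_1$, the set
$$\mathcal K=\{\|S-I_T\|\le\eta_1,\ \ \mathrm{tr}(X^{(2)}X^{(2)\prime})\le2TD,\ \ \|Y\|^2\le6T\lambda v_*^2\}$$
has $P_*$-probability at least $1-n^{-2}$.

Given $X$, the vector $X\zeta$ is distributed as $\gamma S^{1/2}z$, where $z$ has density proportional to $(1-\|z\|^2/d)_+^{(d-T-2)/2}$. This density is at least $c\exp\{-(1+\eta_1)\|z\|^2/2\}$ for $\|z\|^2\le\eta_1d$. For $X$ as in $\mathcal K$, the independent term $X\xi+e$ has norm at most $2\sqrt Tv$ with probability at least $1/2$. Also, $v/\gamma\le n^{-c}$.

For large $C_1$, the conditional density of $Y$ under $\int P_b\,d\pi$ is therefore at least
$$cv_*^{-T}\exp\{-(1+3\eta_1)\|Y\|^2/(2v_*^2)\}$$
on $\mathcal K$. Its ratio to the density under $P_*$ is at least $cn^{-9T\eta_1}\ge n^{-\eta}$ there. Hence
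$$E_\pi P_b\psi\ge n^{-\eta}(p-n^{-2})\ge n^{-\eta}p/2.\tag{13}$$

For the second moment, apply Mehler's formula to $dP_b/dP_*$. Its components $M_{b,l}$ of degree $2l$ satisfy $\langle M_{b,l},M_{\tilde b,l}\rangle=a_l\chi^l$, where $\chi=b'\tilde b/v_*^2$. We always have $|\chi|\le r:=1-\nu^2/v_*^2$. By (F4), for large $C_1$ and every $b$ in the support of $\pi$,
$$\pi\{\tilde b:|\chi|>\eta^2/16\}\le n^{-2}m^{-T}.$$

Consider the map $\psi\mapsto\langle M_{b,l},\psi\rangle$ from $L^2(P_*)$ to $L^2(\pi)$. Its composition with its adjoint has kernel $a_l\chi^l$. By Schur's test, its norm is at most
$$a_l^{1/2}\{(\eta/4)^l+n^{-1}m^{-T/2}r^{l/2}\}.$$
The map depends only on $\psi_{2l}$. Sum over $l$, and use the Cauchy–Schwarz inequality, $(1-r)^{-T}\le m^T$ and (F5). This gives
$$\{E_\pi(P_b\psi)^2\}^{1/2}\le C\Big(\sum_l\eta^{2l}\|\psi_{2l}\|^2\Big)^{1/2}+\frac1n\le Cp^{1/(1+\eta)}+\frac1n\le Cn^\eta p.\tag{14}$$
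By (13), (14) and the Paley–Zygmund inequality, the probability in part 2 is at least $cn^{-4\eta}\ge n^{-5\eta}$. ∎

*The answers.* Condition on the internal randomness of the procedure. Replacing $\psi$ by $1-\psi$ if necessary, assume that each query has $p=P_*\psi\le1/2$. Let $\bar f=G^{-1}\sum_gf_{b_g}$ and
$$\tau(\psi)=n^{-4\eta}\sqrt{\max(p,1/n)/n}.$$
We maintain a function $\hat f$, initially $E_\pi f_b$, and a set $\mathcal S$ of *exposed* groups, initially empty. Each query is handled as follows.

1. Expose every group $g\notin\mathcal S$ with $|P_{b_g}\psi-\langle f_{b_g},\psi\rangle|>n^{-2}$.
2. Let $z_0=\langle\bar f-\hat f,\psi\rangle$. If $|z_0|>\tau(\psi)$, make a *correction*: round $z_0$ to the nearest multiple $z$ of $n^{-2}$, and add $z\psi/\|\psi\|^2$ to $\hat f$.
3. Answer $\langle\hat f,\psi\rangle+G^{-1}\sum_{g\in\mathcal S}(P_{b_g}\psi-\langle f_{b_g},\psi\rangle)$.

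The answer is always within $\tau(\psi)+n^{-2}$ of $P\psi$.

*Few corrections.* Since $\|\psi\|^2\le p$, each correction reduces $\|\bar f-\hat f\|^2$ by
$$\{z_0^2-(z-z_0)^2\}/\|\psi\|^2\ge n^{-1-8\eta}/2.$$
The initial value has mean at most $n^\eta/G$. With probability at least $1-n^{-\eta}$, it is at most $n^{2\eta}/G$. On this event every $|z|$ is at most 2, and the number of corrections is at most
$$K:=\lceil2Nn^{10\eta}\rceil\le3Gn^{-10\eta}.\tag{15}$$
The last inequality uses $N/G=N^2/n\le n^{-2\epsilon}$. This is where the threshold $\sqrt n$ enters.

*Few exposures.* A *script* lists at most $K$ corrections, each given by a query number and a value $z$. It also lists at most $K$ exposures of distinct groups, each given by a query number and a group. For large $n$, there are at most $\exp(3Kn^\alpha)$ scripts.

Each script defines a run in which the listed operations replace steps 1 and 2. In that run, a query depends only on the weights of the groups exposed at earlier queries. Fix a script with $K$ exposures. By successive conditioning and part 1 of Lemma 3, all $K$ meet the criterion in step 1 with probability at most $e^{-K\sqrt D/4}$.

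If the actual run has at most $K$ corrections and at least $K$ exposures, stopping it at the $K$th exposure produces such a script. Since $\sqrt D\ge n^{2\alpha}$, a union bound shows that this has probability at most $e^{-n^\alpha}$. Outside the exceptional events, the whole run therefore follows a script with fewer than $K$ exposures.

*Admissibility.* Fix such a script, and condition on the weights of its exposed groups. All queries and the final rule are then fixed. The other weights, at least $G/2$ of them, remain independent with law $\pi$.

Consider a query with $p\ge1/n$. Apply part 2 of Lemma 3 and (F1) to $\psi$ and $1-\psi$. Except with probability $2\exp(-cGn^{-5\eta})$,
$$\min(P\psi,\ 1-P\psi)\ge n^{-6\eta}p/16.$$
By (15), there are at most $\exp(12Gn^{-9\eta})$ pairs of a script and a query number. The inequality thus holds for all pairs simultaneously, except with probability $\exp(-c'Gn^{-5\eta})$.

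The tolerance (3) is then at least $n^{-3\eta}\sqrt{p/n}/6$, which exceeds $\tau(\psi)+n^{-2}$. For a query with $p<1/n$, we have $\tau(\psi)+n^{-2}\le1/n$ directly. All answers are therefore admissible.

*Accuracy.* With the same conditioning, call an unexposed group *bad* if $|P_{b_g}(A_l)-\langle f_{b_g},\mathbf 1_{A_l}\rangle|>n^{-2}$ for some cell $A_l$. By Lemma 3, these groups are bad independently, each with probability at most $ne^{-\sqrt D/4}\le1/n$. By (F1), at most $2+Gn^{-\eta}$ of them are bad, except with probability $\exp(-Gn^{-\eta})$. This bound also survives the union over scripts.

A group that is neither exposed nor bad satisfies
$$P_{b_g}(A_l)\le n^{\eta/2}P_*(A_l)^{1/2}+n^{-2}$$
for every $l$. For a one-to-one map $l(\cdot)$, we have $\sum_gP_*(A_{l(g)})^{1/2}\le\sqrt G$. The accuracy is therefore at most
$$\frac{K+2}G+n^{-\eta}+\frac{n^{\eta/2}}{\sqrt G}+n^{-2}\le Cn^{-\eta}.$$

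The exceptional events, including failure of separation, have total probability at most $Cn^{-\eta}$. On them, replace any inadmissible answer by $P\psi$. The expected accuracy, averaged over the randomness of the procedure and over the prior conditioned on separation, is then at most $Cn^{-\eta}\le n^{-\alpha}$. Some separated choice of weights does no better than this average. ∎
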